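\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clamp}{clamp}

\title{Labeled Unit Discs with Revolving Areas:\\ A 4-Approximation, and a Logarithmic Factor for Crowded Concentric Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ labeled unit-disc robots in a polygon with holes, with $2n$ distinct start and final positions, and seek a collision-free motion of small total length. Agarwal, Geft, Halperin, and Taylor gave an $O(1)$-approximation, with a large unspecified constant, when every position has a \emph{revolving area}: a disc of radius $2$ that contains the robot placed there and avoids both the obstacles and the robots placed at all other positions. Under the same assumption we give a polynomial-time $4$-approximation. The plan is weakly monotone, and the factor drops to $5/2$ if each area is centered at its position.

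We then allow other robots to intrude into concentric areas. If every position is at distance at least $2$ from the obstacles, and the $2n$ positions are pairwise at distance at least $2+\eps$ for some $\eps\in[0,1]$, we obtain a polynomial-time $O(1+\log\min\{n,1/\eps\})$-approximation, by a plan that need not be weakly monotone. For $\eps=0$, where the discs may touch, this improves the $O(n)$ factor of Farhana, Filtser, and Goldshtein to $O(\log n)$.
\end{abstract}

\section{Introduction}

Robots that share a floor cannot all follow their own shortest routes. Some must make detours, and others must step aside and return. In multi-robot motion planning (MRMP) one wants to know how much extra travel this causes, and how much empty space is needed to keep it small. We study both questions for a central planner that moves labeled discs in a continuous planar domain, and we measure a plan by the sum of the lengths of its paths.

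\paragraph{Related Work.}
In its general form MRMP is PSPACE-hard~\cite{HSS}. Efficient algorithms therefore either treat a small number of robots (see, e.g.,~\cite{AHS}) or assume some room around the start and final positions. For unlabeled unit discs, separation conditions that guarantee a solution in a simple polygon appear in~\cite{Adler,Ban}. Solovey et al.~\cite{SYZH} come within an additive $4n$ of the optimal total length when the positions are at distance at least $4$ from one another and $\sqrt5$ from the obstacles.

For labeled discs, Solomon and Halperin~\cite{SH} introduced revolving areas and showed that they guarantee a solution whenever each robot could reach its target alone. Agarwal, Geft, Halperin, and Taylor~\cite{AGHT} obtained an $O(1)$-approximation in this model. They also proved that finding the best weakly-monotone plan is APX-hard. Their constant is not computed; its derivation multiplies a factor $2$ for detours, a Lipschitz bound of at least $3$, and a packing bound of $16$. They ask whether the constant can be lowered and whether the separation requirement can be relaxed.

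The closest work on the second question is the revised full version of the paper by Farhana, Filtser, and Goldshtein~\cite{FFG}. They clear a path by also moving robots that do not touch it. For unlabeled discs at separation $2+\eps$, with $\eps$ small and obstacle clearance $2-\eps/2$, this gives the factor $O(1/\eps^2)$. They adapt the technique to labeled discs and obtain an $O(n)$-approximation when separation and clearance both equal $2$. They also observe that labeled instances with clearance below $2$ may have no solution.

\paragraph{Problem Statement.}
The workspace $\W$ is a polygon with holes and has $m$ vertices. The robots $R_1,\dots,R_n$ are open unit discs, and the position of a robot is its center. The \emph{free space} $\F$ consists of the positions at which a robot is contained in $\W$. A \emph{motion plan}, or feasible path ensemble, moves each $R_i$ continuously in $\F$ from $s_i$ to $f_i$ and keeps any two robots at distance at least $2$. Its \emph{cost} is the total length of the $n$ paths.

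Throughout the paper the points $s_1,\dots,s_n,f_1,\dots,f_n$ are distinct. We call them \emph{sites} and denote their set by $Z$. Let $\gamma_i$ be a shortest path from $s_i$ to $f_i$ in $\F$, let $d_i$ be its length, and put $L=\sum_i d_i$. If some $\gamma_i$ does not exist then there is no plan, so we assume that all of them exist. Every plan costs at least $L$.

An instance has \emph{revolving areas} if each site $z$ is given with a point $c_z$ such that
\begin{description}
\item[(R1)] $\norm{z-c_z}\le1$;
\item[(R2)] the open disc $A_z$ of radius $2$ about $c_z$ lies in $\W$;
\item[(R3)] $\norm{y-c_z}\ge3$ for every site $y\ne z$.
\end{description}
The areas are \emph{concentric} if $c_z=z$ for all $z$. A plan is \emph{weakly monotone} if the robots take one turn each, and $R_i$ stays inside $A_{s_i}$ before its turn and inside $A_{f_i}$ after it.

For $\eps\in[0,1]$, an instance is \emph{$\eps$-separated} if (R2) holds with $c_z=z$ and any two sites are at distance at least $2+\eps$. The case $\eps=1$ is that of concentric revolving areas. In the case $\eps=0$, all that remains of (R3) is that the $2n$ unit discs do not overlap.

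\paragraph{Our Results.}
Both of our bounds are relative to $L$, so they hold against the optimum over all plans.
\begin{description}
\item[(A) A $4$-approximation.] For an instance with revolving areas we compute a weakly-monotone plan of cost at most $4L$, and at most $5L/2$ if the areas are concentric (Theorem~\ref{thm:four}). If the order of the turns is prescribed, as in an online setting, the bounds are $7L$ and $4L$.

As in~\cite{SH,AGHT}, one robot at a time follows its shortest path and circles around the robots in its way. We use a new retraction for the robots that step aside. Its speed admits a small pointwise bound, and the overheads of different sites add up independently. This lets us halve the overhead bound by comparing an ordering with its reverse, a device familiar from the maximum acyclic subgraph problem.

\item[(B) A logarithmic factor for crowded areas.] For an $\eps$-separated instance we compute a plan of cost $O(1+\log\min\{n,1/\eps\})\cdot L$ (Theorem~\ref{thm:log}). For $\eps=0$ this replaces the linear factor of~\cite{FFG} by $O(\log n)$. The plan need not be weakly monotone.

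Here making way for one robot can displace a large crowd. However, half of the sites are vacant. We use the vacancies to evacuate a hierarchy of separators, which breaks the crowd into pieces of constant size. The robots can then be routed cheaply.
\end{description}

\section{Algorithm}\label{sec:alg}

The \emph{core} $C_z$ of a site is the closed unit disc about $c_z$. In both of our models the points $c_z$ are pairwise at distance at least $2$, so the cores have disjoint interiors. By (R2), each core is a convex subset of $\F$. Hence a shortest path in $\F$ meets a core in at most one segment. We write $\clamp(t)=\max\{0,\min\{1,t\}\}$.

\subsection{Following a guide}\label{sec:guide}

All motion is driven by a moving point $p$, the \emph{guide}. At most one robot is \emph{active}. Every other robot is \emph{parked} at a site, which we call \emph{occupied}, and its center stays in the core of that site. Put
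\[
r_z=\norm{c_z-p},\qquad u_z=(c_z-p)/r_z,\qquad a_z=c_z+u_z .
\]
Thus $a_z$ is the point of $C_z$ farthest from $p$, which is the retraction point of~\cite{SH}. From $c_z-c_y=r_zu_z-r_yu_y$ we get
\begin{align}
\ip{u_z-u_y}{c_z-c_y}&=(r_z+r_y)(1-\ip{u_y}{u_z})\ge0, \label{eq:minus}\\
\ip{u_z+u_y}{c_z-c_y}&=(r_z-r_y)(1+\ip{u_y}{u_z}). \label{eq:plus}
\end{align}

The active robot is placed at $p$, unless $p$ is interior to the core of an occupied site $z$. In that case it is placed at $c_z-u_z$, and the robot parked at $z$ is placed at the antipodal point $a_z$.

If the guide reaches $c_z$, it waits there while $u_z$ is rotated, through an angle of at most $\pi$, to the value it takes when the guide leaves. The positions of the robots parked at other sites will be continuous functions of $p$ near $c_z$. Each configuration during the wait is therefore a limit of configurations with $p\ne c_z$, and needs no separate feasibility check.

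When the guide traverses a chord of an occupied core, each of the two robots in that core travels along a circular arc of length at most $\pi/2$ times the length of the chord.

\subsection{Retracting a parked robot}

From here to the end of Section~\ref{sec:analysis} we assume (R1)--(R3). For a site $z$ define
\begin{equation}\label{eq:rho}
w_z=\tfrac12\norm{a_z-z},\qquad h_z=1+w_z^2,\qquad
\lambda_z=\clamp\Bigl(1-\frac{r_z-1}{h_z}\Bigr),\qquad
\rho_z(p)=\lambda_za_z+(1-\lambda_z)z .
\end{equation}
A robot parked at $z$ is placed at $\rho_z(p)$. Since $w_z\le1$, we have $2w_z\le h_z\le2$. For $r_z\le1$ we get $\rho_z(p)=a_z$, in agreement with Section~\ref{sec:guide}. For $r_z\ge3$ we get $\rho_z(p)=z$.

To choose the ordering we need an estimate of the motion caused by each site. Let $b_z=(z+c_z)/2$ and $q_z=\norm{b_z-p}$, and set
\[
\omega_z(p)=\begin{cases}
\pi-1 & \text{if } r_z<1,\\
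1.28 & \text{if } 1\le r_z<3 \text{ and } q_z\le 7/4,\\
1.15 & \text{if } 1\le r_z<3 \text{ and } 7/4<q_z<\sqrt{6.5},\\
0 & \text{otherwise.}
\end{cases}
\]

\paragraph{Overview of the Algorithm.}
\begin{description}
\item[I.] Compute the shortest paths $\gamma_1,\dots,\gamma_n$.
\item[II.] For an ordering $\sigma$, let $Y_i(\sigma)$ consist of the final positions of the robots before $R_i$ and the start positions of the robots after $R_i$. Define
\[
\Phi(\sigma)=\sum_{i=1}^n\ \sum_{z\in Y_i(\sigma)}\int_{\gamma_i}\omega_z\,ds .
\]
Of $\langle1,\dots,n\rangle$ and $\langle n,\dots,1\rangle$, choose an ordering with the smaller value of $\Phi$.
\item[III.] Activate the robots in the chosen order. During the turn of $R_i$ the guide traverses $\gamma_i$, and the robots are placed according to Section~\ref{sec:guide} and~\eqref{eq:rho}.
\end{description}
By (R3), at both ends of $\gamma_i$ we have $r_z\ge3$ for every occupied site $z$. So all robots stand at their sites between turns, and their paths are continuous. The paths lie in $\F$, and the plan is weakly monotone by construction.

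\section{Correctness and Analysis of the Algorithm}\label{sec:analysis}

\subsection{Feasibility}

The robot parked at $z$ always lies on the segment $[z,a_z]$. The next lemma keeps this whole segment away from the other robots.

\begin{lemma}\label{lem:segment}
Let $y\ne z$ be sites, and let $e,u$ be unit vectors with $\ip{u-e}{c_z-c_y}\ge0$. Then every point of the segment $[z,c_z+u]$ is at distance at least $2$ from $c_y+e$.
\end{lemma}

\begin{proof}
Choose coordinates with $c_y=(0,0)$, $c_z=(\delta,0)$, $\delta\ge2$, and $e_2\ge0$. The hypothesis says that $u_1\ge e_1$. From $\norm z\ge3$ and $\norm{z-c_z}\le1$ we obtain
\begin{equation}\label{eq:z1}
2\delta z_1\ge8+\delta^2 .
\end{equation}
In particular $z_1\ge\sqrt8$. Using $1-t^2\le2-2t$ and~\eqref{eq:z1}, we also obtain
\begin{equation}\label{eq:z2}
z_2^2\le1-(z_1-\delta)^2\le2-2(z_1-\delta)\le\frac{(\delta-2)(\delta+4)}{\delta}\le3(\delta-2).
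\end{equation}

Put $P=z-e$ and $Q=c_z+u-e$. We must show that every convex combination of $P$ and $Q$ has norm at least $2$. We have $\norm P\ge2$ and $Q_1\ge\delta\ge2$. If $e_1\le0$ then also $P_1\ge2$, and we are done.

Suppose that $e_1>0$. It suffices to prove $\ip PQ\ge4$. By~\eqref{eq:z1} and $2(1-e_1)\ge e_2^2$,
\[
P_1Q_1\ge\delta(z_1-e_1)\ge4+\tfrac12\delta(\delta-2)+\delta(1-e_1)\ge4+(\delta-2)+e_2^2 .
\]
Since $u_1\ge e_1>0$, we have $|u_2|\le e_2$, and so $-2e_2\le Q_2\le0$. If $P_2\le0$, then $P_2Q_2\ge0$ and the claim follows. Otherwise $P_2Q_2\ge-2e_2(z_2-e_2)$, and~\eqref{eq:z2} gives
\[
\ip PQ\ge4+(\delta-2)+3e_2^2-2e_2z_2\ge4+(\delta-2)-z_2^2/3\ge4. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:feasible}
No two robots collide in Stage III.
\end{lemma}

\begin{proof}
Consider two robots parked at $y$ and $z$. The segments $[y,a_y]\subset C_y$ and $[z,a_z]\subset C_z$ do not cross, because the cores have disjoint interiors. Their distance is therefore attained at an endpoint of one of them, say at $y$ or $a_y$. By (R3), $y$ is at distance at least $2$ from $C_z$. By~\eqref{eq:minus} and Lemma~\ref{lem:segment} with $e=u_y$ and $u=u_z$, the point $a_y$ is at distance at least $2$ from $[z,a_z]$.

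Now consider the active robot. Suppose first that $p$ is not interior to an occupied core. For each occupied $z$,
\[
\norm{\rho_z(p)-a_z}=2w_z(1-\lambda_z)\le\frac{2w_z}{h_z}(r_z-1)\le r_z-1 .
\]
As $\norm{a_z-p}=r_z+1$, it follows that $\norm{\rho_z(p)-p}\ge2$.

Suppose next that $p$ is interior to an occupied core $C_y$. The active robot is at $c_y-u_y$, at distance $2$ from the robot parked at $y$. For any other occupied $z$ we have $r_z>r_y$. By~\eqref{eq:plus}, Lemma~\ref{lem:segment} applies with $e=-u_y$ and $u=u_z$.
\end{proof}

\subsection{Cost of the path ensemble}

We first determine where a parked robot can move, and then how fast. We drop the subscript $z$ when there is only one site under discussion.

\begin{lemma}\label{lem:support}
If $\lambda_z>0$, then $r_z<3$ and $q_z<\sqrt{6.5}$.
\end{lemma}

\begin{proof}
We have $r<2+w^2\le3$. If $r\le1$ then $q\le3/2$, so assume that $r>1$. Put $\zeta=z-c$. From $4w^2=\norm{u-\zeta}^2\le2-2\ip u\zeta$ we get $\ip u\zeta\le1-2w^2$. Hence
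\[
q^2=\norm{ru+\zeta/2}^2\le r(r+1-2w^2)+\tfrac14<(2+w^2)(3-w^2)+\tfrac14=\tfrac{25}4+w^2-w^4\le\tfrac{13}2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:speed}
If the guide moves at unit speed and $0<\lambda_z<1$, then the speed of $\rho_z(p)$ is at most $\omega_z(p)$.
\end{lemma}

\begin{proof}
Here $r>1$. Put $\beta=1/r^2$, and let $\Lambda>1$ satisfy $\Lambda^2-\Lambda=\beta^2$. We show that $x=\rho_z(p)$ satisfies $\norm{\dot x}^2\le\Lambda$.

Let $v\ge0$ be the speed of $p$ orthogonal to $u$. Then $\dot r^2+v^2=1$, and $\dot a$ is orthogonal to $u$ and has norm $v/r$. Differentiating~\eqref{eq:rho} gives
\[
\dot x=\lambda\dot a+\dot\lambda(a-z),\qquad
\dot\lambda=\frac{-\dot r+(1-\lambda)\dot h}{h},\qquad
\dot h=\tfrac12\ip{a-z}{\dot a}.
\]
If $w=0$ then $\norm{\dot x}\le1$. Otherwise let $\nu=(a-z)/(2w)$, and let $\psi$ be the angle between $\nu$ and $u$. Since $z-c=u-2w\nu$ has norm at most $1$, we have $w\le\cos\psi$. The component of $\dot x$ along $\nu$ is
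\[
-\frac{2w}{h}\,\dot r+\Bigl(\lambda+(1-\lambda)\frac{2w^2}{h}\Bigr)\ip{\nu}{\dot a}.
\]
The coefficient in parentheses lies in $[0,1]$, and $|\ip\nu{\dot a}|=(v/r)\sin\psi$. The component of $\dot x$ orthogonal to $\nu$ has norm $\lambda(v/r)\cos\psi$.

Put $t=\cos^2\psi$ and $k=2\sqrt t/(1+t)\le1$. The function $2w/(1+w^2)$ increases on $[0,1]$, so $2w/h\le k$. Therefore
\[
\norm{\dot x}^2\le\Bigl(k|\dot r|+\frac vr\sin\psi\Bigr)^2+\frac{v^2}{r^2}\cos^2\psi
=k^2\dot r^2+2k\sqrt{\beta(1-t)}\,|\dot r|\,v+\beta v^2 .
\]
As $\Lambda$ exceeds both $k^2$ and $\beta$, this quadratic form is at most $\Lambda(\dot r^2+v^2)$ provided that $(\Lambda-k^2)(\Lambda-\beta)\ge k^2\beta(1-t)$. This condition is equivalent to
\[
k^2(\Lambda-t\beta)\le\Lambda(\Lambda-\beta).
\]
The numbers $t(\Lambda+\beta)$ and $\Lambda-t\beta$ have sum $\Lambda(1+t)$. By the AM--GM inequality,
\[
k^2(\Lambda-t\beta)=\frac{4t(\Lambda-t\beta)}{(1+t)^2}\le\frac{\Lambda^2}{\Lambda+\beta}=\Lambda(\Lambda-\beta),
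\]
where the last step uses $\Lambda^2-\beta^2=\Lambda$. Thus $\norm{\dot x}^2\le\Lambda$.

Finally, $\beta^2\le1$ gives $\Lambda\le(1+\sqrt5)/2<1.28^2$. If $q>7/4$, then $r>5/4$ and $\beta^2<0.41$, which gives $\Lambda<1.32<1.15^2$. Together with Lemma~\ref{lem:support}, this proves the claim.
\end{proof}

Sites may be as close as $2$, and so may the centers of their areas. The midpoints $b_z$ are better separated, which is why we use them in the packing argument.

\begin{lemma}\label{lem:packing}
For every point $p$, $\sum_{z\in Z}\omega_z(p)\le6$.
\end{lemma}

\begin{proof}
For sites $y\ne z$, the vectors $y-c_z$ and $c_y-z$ have norm at least $3$. Their sum is $2(b_y-b_z)$, and their difference has norm at most $2$. The parallelogram law gives $4\norm{b_y-b_z}^2\ge36-4$, that is, $\norm{b_y-b_z}^2\ge8$.

Call $z$ \emph{relevant} if $\omega_z(p)>0$; then $q_z<\sqrt{6.5}$. If $y$ and $z$ are both relevant, then $q_y,q_z>0$ and
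\[
\cos\angle b_ypb_z\le\frac{q_y^2+q_z^2-8}{2q_yq_z}.
\]
The right side increases in each variable on $(0,\sqrt8)$. It is therefore at most $5/13$, and the angle exceeds $67^\circ$. If moreover $q_y\le7/4$, it is less than $0.1752$, and the angle exceeds $79.9^\circ$.

Order the relevant midpoints around $p$. There are at most five, as $6\cdot67>360$. If all of them have $q_z>7/4$, the sum is at most $5\cdot1.15<6$. Otherwise there are at most four, as $2\cdot79.9+3\cdot67>360$. At most one site has $r_z<1$, so in this case the sum is at most $\pi-1+3\cdot1.28<6$.
\end{proof}

\begin{lemma}\label{lem:cost}
Stage III costs at most $7L$ for every ordering, and at most $4L$ for the ordering chosen in Stage II.
\end{lemma}

\begin{proof}
Fix an ordering $\sigma$. In the turn of $R_i$, we charge all motion in excess of $d_i$ to the sites $z\in Y_i(\sigma)$. If $\gamma_i$ crosses $C_z$ in a chord of length $\ell$, two robots each travel at most $\pi\ell/2$ while the guide travels $\ell$. We charge the excess, at most $(\pi-1)\ell$, to $z$. While the guide is outside $C_z$, we charge to $z$ the motion of the robot parked there. This robot rests at $z$ when $\lambda_z=0$, and otherwise Lemma~\ref{lem:speed} applies. The total charge to $z$ is thus at most $\int_{\gamma_i}\omega_z\,ds$, and the plan costs at most $L+\Phi(\sigma)$.

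Let $\bar\sigma$ be the reverse of $\sigma$. The sets $Y_i(\sigma)$ and $Y_i(\bar\sigma)$ are disjoint, because the $2n$ sites are distinct. Lemma~\ref{lem:packing} now gives $\Phi(\sigma)+\Phi(\bar\sigma)\le6L$, which implies both bounds.
\end{proof}

\paragraph{Concentric areas.}
If $c_z=z$ for all $z$, then $w_z=1/2$, and we use $h_z=1$ in~\eqref{eq:rho}. We still have $2w_z\le h_z\le2$, which is all that continuity between turns and Lemma~\ref{lem:feasible} require. For $1\le r_z\le2$ the retraction is now $z+(2-r_z)u_z$, and its squared speed is $\dot r^2+(2-r)^2v^2/r^2\le1$. We may therefore take $\omega_z$ to be $\pi-1$ for $r_z<1$, to be $1$ for $1\le r_z<2$, and to be $0$ otherwise.

The sites are pairwise at distance at least $3$. If one has $r_z<1$, no other is relevant. In any case two relevant sites subtend an obtuse angle at $p$, so at most three are relevant. Hence $\sum_z\omega_z\le3$, and the proof of Lemma~\ref{lem:cost} gives the bounds $4L$ and $5L/2$.

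\subsection{Running-time analysis}

We work in the real-RAM model and assume that lengths of circular arcs can be evaluated, as is already needed for Stage I. That stage takes polynomial time and is the same as in~\cite{SH,AGHT}. Each $\gamma_i$ consists of $O(m)$ segments and circular arcs.

Solomon and Halperin~\cite[Sections 3.3 and 5]{SH} show that such a shortest path enters and leaves the discs of radius $3$ about the points $c_z$ a total of $O(m+n)$ times, and that these events can be found in $O((m+n)\log(m+n))$ time. Every point lies in $O(1)$ of these discs. So $\gamma_i$ splits into $O(m+n)$ pieces, each of which affects $O(1)$ sites. On each piece, the integrals of Stage II and the description of the motion in Stage III take constant time.

\begin{theorem}\label{thm:four}
Consider an instance with $2n$ distinct sites and revolving areas in which each $s_i$ is connected to $f_i$ in $\F$. A weakly-monotone plan of cost at most $4L$, and hence at most $4$ times the optimum, can be computed in the time of $n$ single-robot shortest-path computations plus $O(n(m+n)\log(m+n))$. For concentric areas the factor is $5/2$. If the order of the turns is prescribed, the factors are $7$ and $4$, respectively.
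\end{theorem}

The turn of $R_i$ depends only on $\gamma_i$ and on the currently occupied sites and their areas. The bounds for a prescribed order therefore also hold when the robots are dispatched online.

\section{Crowded Revolving Areas}\label{sec:crowded}

We now consider an $\eps$-separated instance, so $c_z=z$ and (R3) may fail. Put $\kappa=\min\{n,1/\eps\}$, with $\kappa=n$ if $\eps=0$. Since $d_i\ge2$, we have $n\le L/2$. All constants in this section are absolute.

Two sites are \emph{neighbors} if their distance is less than $3$. Let $G$ be the resulting graph on $Z$. It has bounded degree, because the cores have disjoint interiors. The segment between two neighbors lies in $\F$: an obstacle point is at distance at least $2$ from both ends, so its squared distance from the segment is at least $4-9/4>1$.

\paragraph{Overview of the Algorithm.}
We choose a set $X\subset Z$ whose removal breaks $G$ into components of constant diameter. The plan has three stages.
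\begin{description}
\item[I.] Move the robots that start in $X$ to vacant sites outside $X$, first cutting $G$ at the largest scale and then at smaller and smaller scales.
\item[II.] Rearrange the robots on $Z\setminus X$.
\item[III.] Perform, backwards in time, the evacuation that Stage I would produce from the final positions.
\end{description}

\subsection{Moving through a crowd}

For $D\ge3$, call a set $U\subseteq Z$ \emph{$D$-loose} if either
\begin{enumerate}
\item[(a)] every component of $G[U]$ has Euclidean diameter at most $D$, or
\item[(b)] $\eps D\ge3$.
\end{enumerate}
In case (a), fix one site in each component, and let $o_z$ be the site fixed in the component of $z$. Otherwise let $o_z=z$.

Suppose that all occupied sites lie in $U$. We use the guide of Section~\ref{sec:guide}, but place a robot parked at $z$ at
\[
x_z=z+\mu_zu_z\in C_z,\qquad\text{where}\quad \mu_z=\clamp\bigl(3-\norm{p-o_z}/D\bigr).
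\]
As a function of $p$, the amplitude $\mu_z$ is $(1/D)$-Lipschitz. It equals $1$ when $r_z\le3$, and it vanishes when $r_z\ge4D$. The fact that equal radial pushes do not decrease distances is due to~\cite[Lemma 3]{SH}, and pushing robots that are not on the path is the approach of~\cite{FFG}.

\begin{lemma}\label{lem:push}
This placement is collision-free. If no robot is active, it remains so when all $\mu_z$ are multiplied by a common factor in $[0,1]$. If the guide is at a site $y$, the robots parked at other sites are at distance at least $2$ from every point of $C_y$.
\end{lemma}

\begin{proof}
For distinct $y,z\in U$ we claim that
\begin{equation}\label{eq:gap}
|\mu_y-\mu_z|\le\norm{y-z}-2 .
\end{equation}
If they are not neighbors, the right side is at least $1$. If they are neighbors, the left side is $0$ in case (a) and at most $3/D\le\eps$ in case (b). This proves~\eqref{eq:gap}.

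By~\eqref{eq:minus}, $\norm{z-y+\mu_y(u_z-u_y)}\ge\norm{z-y}$. Hence $\norm{x_z-x_y}\ge\norm{z-y}-|\mu_z-\mu_y|\ge2$. Multiplying the amplitudes by a common factor in $[0,1]$ preserves~\eqref{eq:gap}, which gives the second assertion.

Next, $\norm{x_z-p}=r_z+\mu_z\ge\min\{r_z+1,3\}$. If $p$ is not interior to an occupied core, this is at least $2$ for every occupied $z$, so an active robot at $p$ is safe. If $r_y<1$ for some site $y$, then every other occupied $z$ has $r_z\ge2-r_y$, and so $\norm{x_z-p}\ge3-r_y$. An active robot at $y-u_y$ is at distance $1-r_y$ from $p$, so it is safe too. Taking $r_y=0$ gives the last assertion.
\end{proof}

The lemma permits the following operations. When no robot is active, the guide may move anywhere in the plane, even through obstacles. We may also \emph{switch on} or \emph{switch off} the pushes by varying the common factor between $0$ and $1$. This costs at most the number of sites within distance $4D$ of the guide. When the guide is at an occupied site and no robot is active, we may \emph{pick up} the robot parked there: it moves to the guide and becomes active. Conversely, we may \emph{drop} the active robot at a vacant site of $U$. Each of these last two operations costs $O(1)$.

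\begin{lemma}\label{lem:travel}
Moving the guide along a segment or a shortest path in $\F$, of length $\ell$, costs $O(D(\ell+1))$.
\end{lemma}

\begin{proof}
Let the guide have unit speed. When $r_z\ge1$, the speed of $x_z$ is at most $1/r_z+1/D$, and it is zero when $r_z>4D$. By an area argument, $O(k)$ sites satisfy $k\le r_z<k+1$ for each integer $k\ge1$. These speeds therefore sum to $O(D)$.

The guide meets $O(\ell+1)$ cores, each in one segment. Each occupied core causes $O(1)$ motion of its parked robot and of the active robot, including any rotation while the guide waits at its center. At all other times the active robot, if there is one, coincides with the guide.
\end{proof}

A \emph{job} takes a robot from its site, the origin, to a vacant site, the destination. The \emph{length} of the job is the shortest-path distance between the two sites, which is at least $2$. Switching on can cost order $D^2$, so we share this expense among many jobs. Fix the constant $B=192$.

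\begin{lemma}\label{lem:batch}
Suppose that all robots stand at sites of a $D$-loose set $U$. Let $e$ be a segment of length at most $D$, possibly a point, and let $N_e$ be the number of sites within distance $4D$ of $e$. Consider jobs of total length $\ell$, with distinct origins within distance $2B$ of $e$ and distinct vacant destinations in $U$. They can be executed at cost $O(N_e+D\ell)$, with every other robot ending where it began.
\end{lemma}

\begin{proof}
Switch on with the guide at one end of $e$, slide the guide to the other end, and switch off. For each job, interrupt the slide at the point of $e$ nearest to the origin. Move the guide straight to the origin, pick up the robot, follow a shortest path to the destination, drop the robot, and return straight to the point of interruption.

By Lemma~\ref{lem:travel}, these excursions cost $O(D\ell)$ in total. Switching on and off costs at most $2N_e$. During the slide itself, each $u_z$ turns through a total angle of at most $\pi$, and each $\mu_z$ has total variation at most $1$. So each of the $N_e$ sites contributes at most $\pi+1$, regardless of when it is occupied, and the other sites contribute nothing.
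\end{proof}

\subsection{Choosing the separator}

Every robot evacuated from $X$ needs a vacant site that it can reach cheaply. We divide the robots into groups of constant size and make sure that each group has enough room outside $X$.

Let $T$ be a constant that bounds the number of sites in any square of side $4B$, and put $M=5T$. For a set $P$ of robots, let $Z_P$ be the set of their $2|P|$ sites, and put $L_P=\sum_{R_i\in P}d_i$.

\begin{lemma}\label{lem:groups}
The robots can be partitioned in polynomial time into groups $P$ of size $O(1)$ such that any two sites of $Z_P$ are joined in $\F$ by a path of length $O(L_P)$. Moreover, each group is either \emph{large}, meaning that $|P|\ge M$, or \emph{small}, meaning that $|P|<M$ and no edge of $G$ leaves $Z_P$.
\end{lemma}

\begin{proof}
Join two robots if a site of one is a neighbor of a site of the other. The degrees in this graph are bounded by a constant $\Delta$. Each component with fewer than $M$ robots becomes a small group.

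In every other component take a rooted spanning tree. Repeatedly cut off an inclusion-minimal subtree, consisting of a vertex and all its remaining descendants, that has at least $M$ vertices. Such a subtree has at most $\Delta M$ vertices. Add the remainder, which has fewer than $M$ vertices, to the last subtree cut off.

Every group is now connected. Two of its sites can be joined using each of its paths $\gamma_i$ at most once, together with fewer than $|P|$ segments between neighbors. The length is at most $L_P+3|P|\le\frac52L_P$.
\end{proof}

For each point $g$ of the lattice $B\mathbb Z^2$, consider the $64$ disjoint square rings
\[
Q_g^k=\{x: B+3k\le\norm{x-g}_\infty<B+3k+3\},\qquad k=0,\dots,63 .
\]
They lie in the square $\norm{x-g}_\infty<2B$. So each ring contains at most $T$ sites, and each site lies in at most $16$ rings altogether. We select one ring for each $g$ by the rounding method of Beck and Fiala~\cite{BF}.

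\begin{lemma}\label{lem:rings}
In polynomial time one can select a ring $Q_g\in\{Q_g^0,\dots,Q_g^{63}\}$ for every $g$, so that for every large group $P$ the selected rings contain fewer than $|P|$ sites of $Z_P$.
\end{lemma}

\begin{proof}
Only $O(n)$ lattice points have a ring that contains a site; for the others take $Q_g=Q_g^0$. For these $O(n)$ points introduce variables $\xi_{gk}\in[0,1]$ with $\sum_k\xi_{gk}=1$, all initially equal to $1/64$. The \emph{load} of a large group $P$ is $\sum_{g,k}|Q_g^k\cap Z_P|\,\xi_{gk}$. Initially it is at most $2|P|\cdot16/64=|P|/2$.

Suppose that $F>0$ variables are fractional. Call a large group \emph{heavy} if the coefficients of the fractional variables in its load sum to more than $2T$. The coefficients of one variable, over all groups, sum to at most $T$. So fewer than $F/2$ groups are heavy. A lattice point with a fractional variable has at least two of them, so there are at most $F/2$ such points.

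Preserving the loads of the heavy groups and the sums $\sum_k\xi_{gk}$ thus imposes fewer than $F$ linear equations on the fractional variables. Move these variables in a nonzero direction that satisfies the equations until one of them reaches $0$ or $1$, and repeat. After $O(n)$ rounds all variables are integral, and they select one ring for each $g$.

The load of a group is unchanged while the group is heavy, and it changes by at most $2T$ afterwards. Its final value is at most $|P|/2+2T<|P|$.
\end{proof}

Let $X$ be the set of sites of large groups that lie in selected rings. Then every group, large or small, satisfies
\begin{equation}\label{eq:room}
|Z_P\setminus X|\ge|P|+1 .
\end{equation}

We arrange $X$ in levels using a shifted hierarchical grid, in the manner of Arora~\cite{Arora}. Let $J=\lceil\log_2\kappa\rceil$, and fix a shift $\tau\in\{0,\dots,2^J-1\}$. For $0\le j\le J$, let $\G_j$ be the grid formed by the horizontal and vertical lines at coordinates $B(\tau+k2^j)$, $k\in\mathbb Z$. Let $X_j$ consist of the sites of $X$ that lie in some selected ring $Q_g$ whose center $g$ is on a line of $\G_j$. Put $X_{J+1}=\emptyset$. Then
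\[
X=X_0\supseteq X_1\supseteq\dots\supseteq X_{J+1}=\emptyset .
\]
Finally, put $D_j=6(B+M)2^j$.

\begin{lemma}\label{lem:loose}
The set $Z\setminus X$ is $D_0$-loose, and $Z\setminus X_{j+1}$ is $D_j$-loose for $0\le j\le J$.
\end{lemma}

\begin{proof}
Let $0\le k\le J$, and let $K$ be a component of $G[Z\setminus X_k]$. If $K$ contains a site of a small group, then it has fewer than $2M$ sites, and its diameter is at most $6M$.

Otherwise $K$ avoids $Q_g$ for every lattice point $g$ on $\G_k$. The rings have width $3$, so no edge of $G$ jumps over one. Hence, if some $z\in K$ has $\norm{z-g}_\infty<B$ for such a $g$, then $Q_g$ encloses $K$, and $K$ has diameter at most $4\sqrt2B$. If there is no such $z$, then no site of $K$ is within distance $3$ of a line of $\G_k$. In that case $K$ lies in one cell of $\G_k$ and has diameter at most $\sqrt2B2^k$.

Taking $k=0$ and $k=j+1$ proves all the assertions except the one for $j=J$. For that one, note that $D_J\ge6\kappa$. If $\kappa=n$, then every component of $G$ has diameter at most $6n\le D_J$. Otherwise $\eps D_J\ge6$.
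\end{proof}

\subsection{Cost of the path ensemble}

\begin{lemma}\label{lem:evacuate}
Suppose that every robot stands at a site of its own group. At cost $O((J+1)L)$, all robots can be brought to sites of their own groups outside $X$.
\end{lemma}

\begin{proof}
Let $V$ be the set of occupied sites in $X$. By~\eqref{eq:room}, we can assign to the sites $z\in V$ distinct vacant destinations outside $X$, each in the group of $z$. Let $\ell_z$ be the length of the job with origin $z$. By Lemma~\ref{lem:groups}, $\sum_{z\in V}\ell_z=O(L)$.

We proceed in phases $j=J,J-1,\dots,0$. Phase $j$ executes the jobs with origin in $X_j\setminus X_{j+1}$. During this phase all occupied sites and all destinations lie in $Z\setminus X_{j+1}$, which is $D_j$-loose by Lemma~\ref{lem:loose}.

Each origin in phase $j$ is within distance $2B$ of a side of a cell of $\G_j$. Assign its job to one such side. The sides have length $B2^j\le D_j$, so we can apply Lemma~\ref{lem:batch} to each side that receives a job. A site is within distance $4D_j$ of only $O(1)$ sides, so the terms $N_e$ sum to $O(n)$. The phases together therefore cost
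\[
O\bigl((J+1)n+\Psi(\tau)\bigr),\qquad\text{where}\quad
\Psi(\tau)=\sum_{j=0}^J2^j\sum_{z\in V\cap X_j}\ell_z .
\]

For a uniformly random $\tau$, a given lattice point lies on $\G_j$ with probability at most $2^{1-j}$. A site lies in at most $16$ selected rings, so it belongs to $X_j$ with probability at most $2^{5-j}$. Neither the rings nor the jobs depend on $\tau$. The mean of $\Psi$ is thus at most $32(J+1)\sum_{z\in V}\ell_z=O((J+1)L)$. We try all $2^J\le2n$ shifts and use one that minimizes $\Psi$.
\end{proof}

Stage I applies Lemma~\ref{lem:evacuate} to the start positions. Applying the same lemma to the final positions brings each $R_i$ from $f_i$ to a site $f_i'\notin X$ of its group. Stage III is the reversal of that motion.

In Stage II we treat the robots one at a time. If $f_i'$ is held by another robot, we first move that robot to a vacant site of the same group outside $X$, which exists by~\eqref{eq:room}. We then move $R_i$ to $f_i'$, unless it is already there. The sites $f_i'$ are distinct, so a robot that has been treated is never evicted.

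A group $P$ needs $O(1)$ such jobs, each of length $O(L_P)$. We execute each job by Lemma~\ref{lem:batch}, with $U=Z\setminus X$, with $D=D_0=O(1)$, and with $e$ equal to the origin, so that $N_e=O(1)$. Stage II therefore costs $O(L)$.

The whole plan consists of $O(n)$ jobs and $O(n)$ slides. The guide follows polynomially many segments and circular arcs, and the positions of the robots are given by explicit formulas in terms of the guide. Hence the plan can be computed in polynomial time.

\begin{theorem}\label{thm:log}
Let $\eps\in[0,1]$. Suppose that the $2n$ start and final positions are at distance at least $2$ from the obstacles and at least $2+\eps$ from one another, and that each $s_i$ is connected to $f_i$ in $\F$. A motion plan of cost $O(1+\log\min\{n,1/\eps\})\cdot L$ can be computed in time polynomial in $n$ and $m$. In particular, this is an $O(\log n)$-approximation for $\eps=0$.
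\end{theorem}

\section{Conclusion}

For labeled unit discs with revolving areas, we have shown that a weakly-monotone plan can stay within a factor $4$ of the sum of the individual shortest-path lengths. For concentric areas, weakening (R3) to the requirement that the $2n$ discs do not overlap costs at most a logarithmic factor.

We do not know whether either bound is tight. Lemma~\ref{lem:packing} ignores the direction in which the guide moves, and taking it into account might lower the constant $4$. In Theorem~\ref{thm:log} the hidden constant is large, and the logarithm comes only from the two evacuation stages. It remains open whether a constant factor is possible for $\eps=0$, and whether a logarithmic factor can be achieved there by a weakly-monotone plan.

\end{document}
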